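# Depth, Width and Overfitting in One-Dimensional Poisson Intensity Estimation using Sigmoidal Flows with Bounded Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intensity of a Poisson process can be modeled by transporting it to a Gaussian reference through a stack of neural autoregressive flows. Such stacks are universal approximators, and experiments have suggested that adding layers does not cause overfitting. We analyze this model on an interval, with $N$ layers of unlimited width whose sigmoids have slopes at most $A\ge1$. Its closure is an explicit convex set that depends only on $A^N$. On this set the likelihood has a unique maximizer, which is a single layer of finite width. Suppose that the true process density is bounded above and below, and lies in the closure for a smaller slope bound. Then, for fixed $A$ and $N$ and $n\to\infty$ events, the maximizer's log-likelihood gain, its total Kullback–Leibler loss and its number of hidden units are all asymptotic in probability to $A^N\log^2n/(4\pi^2)$. A local minimax lower bound with the same constant holds for all estimators. The homogeneous Poisson process satisfies the assumptions whenever $A^N\ge2$.

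**Keywords:** Poisson Point Process; Measure Transport; Pick Function; Nonparametric Maximum Likelihood; Wilks Phenomenon.

## 1 Introduction

A Poisson process is determined by its expected number of events and its process density. Ng and Zammit-Mangion (2020) model the latter by a logit transform followed by a composition of the sigmoidal flows of Huang et al. (2018), fitted by maximum likelihood. They prove a universal approximation theorem, and observe in simulations that the error barely changes with the number of layers. They also note that information criteria are unavailable because the complexity of the model is hard to quantify.

Later theory for flows includes lower bounds on depth (Kong and Chaudhuri, 2020; Koehler et al., 2020) and minimax rates for likelihood estimation over smoothness classes of maps (Wang and Marzouk, 2022). These results do not determine the loss or the size of a fitted stack.

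The closest statistical results concern mixtures, where the nonparametric maximum likelihood estimator has at most $n$ atoms (Lindsay, 1983). For subgaussian Gaussian mixtures, Polyanskiy and Wu (2020) reduce this to $O(\log n)$, which is sharp up to constants. Their extension to other families excludes exponential tails, such as the logit transform produces here. Zhang and Volgushev (2025) show that the likelihood ratio diverges when the true mixing distribution is not finitely supported, without obtaining a rate. Exact minimax constants for analytic functions are classical (Golubev et al., 1996), but are obtained with tuned linear estimators.

Here, we determine the complexity of the transport model in one dimension when its slopes are bounded. We first identify the model, at any depth, with a convex set. For a true density that lies strictly inside this set in the sense of condition (R) below, we then find the leading constants of the likelihood ratio, the loss and the fitted width. Under that condition unlimited width costs only $\log^2 n$, whereas each added layer multiplies the loss by the slope bound.

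Several tools are borrowed. The exponential representation of Pick functions is classical (Aronszajn and Donoghue, 1956; Krein and Nudelman, 1977). Our interpolation nodes are of the kind introduced by Ganelius (1976); Huybrechs and Trefethen (2024) discuss their connection with sigmoids. Counting units through the zeros of an analytic gradient follows Polyanskiy and Wu (2020).

Section 2 fixes the model, and Section 3 states the results. Section 4 applies them to the one-dimensional test intensities of Ng and Zammit-Mangion (2020), and Section 5 discusses what remains open. Complete proofs are in Appendix A.

## 2 The Transport Model

### 2.1 Composition of Sigmoidal Layers

Let $\sigma(y)=1/(1+e^{-y})$. A *layer* of width $M$ is a map
$$S(y)=\sigma^{-1}\Big(\sum_{i=1}^Mw_i\,\sigma(a_iy+b_i)\Big),\qquad a_i,w_i>0,\quad\sum_{i}w_i=1.\tag{1}$$
For $A\ge1$, let $\mathcal S_{N,A}$ be the set of compositions of $N$ layers, of any widths, in which every slope $a_i$ is at most $A$. Throughout, $\Lambda=A^N$.

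Some restriction is necessary. If one unit of a two-unit layer is centered on an observation and its slope tends to infinity, the likelihood is unbounded.

### 2.2 The Optimization Problem

Consider a Poisson process on $(0,1)$ with positive continuous process density $\tilde\lambda$, and condition on its number of events $n$. The logits $Y_1,\dots,Y_n$ of the events are independent with density $p(y)=\tilde\lambda(\sigma(y))\sigma'(y)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a nondecreasing map $T$, put
$$q_T=\phi(T)T',\qquad \ell(T)=\sum_{i=1}^n\log q_T(Y_i),\qquad K(T)=\int p\log\frac p{q_T}.$$
The true map is $T_0(y)=\Phi^{-1}(\int_{-\infty}^yp)$.

If $\bar n$ events are expected, the Kullback–Leibler divergence from the true process to the one fitted with $T\in\mathcal S_{N,A}$ is $\bar nK(T)+n-\bar n+\bar n\log(\bar n/n)=\bar nK(T)+O_P(1)$. We therefore use $nK(T)$ as the loss.

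## 3 Limits of Intensity Modeling and Estimation

### 3.1 The Extent of Universal Approximation

Let $k(y)=\Lambda\sigma'(\Lambda y)$, and define the convex set
$$\mathcal T_\Lambda=\{T:\ T'=k*\xi\ \text{ for some measurable }\xi\text{ with }0\le\xi\le\Lambda\}.$$
Its elements are the nondecreasing $\Lambda$-Lipschitz maps smoothed by a logistic kernel of bandwidth $1/\Lambda$.

**Theorem 3.1.** *Under locally uniform convergence of maps and their derivatives, $\mathcal T_\Lambda$ is the closure of $\mathcal S_{N,A}$. It is also the closure of the single layers whose slopes all equal $\Lambda$. The density $p$ is a locally uniform limit of densities $q_T$ with $T\in\mathcal S_{N,A}$ if and only if $T_0\in\mathcal T_\Lambda$.*

Since $\ell$ is concave, fitting the deep model at unlimited width is a convex problem.

**Theorem 3.2.** *For every sample with $n\ge1$, the function $\ell$ has a unique maximizer $\hat T$ on $\mathcal T_\Lambda$. It satisfies*
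$$\sigma(\hat T(y))=w_0+\sum_{i=1}^{\hat M}w_i\,\sigma(\Lambda y+b_i),\tag{2}$$
*where $\hat M\le n$, the $b_i$ are distinct, $w_0\ge0$, the other weights are positive, and $\sum_{i\ge0}w_i\le1$.*

Thus $\hat T$ is one layer with $\hat M$ active units and at most two constant units, whose biases are $\pm\infty$.

### 3.2 The Exact Amount of Overfitting

We assume the following.

**(R)** *The density $\tilde\lambda$ is bounded away from $0$ and $\infty$, and $T_0\in\mathcal T_{\Lambda_0}$ for some $\Lambda_0<\Lambda$.*

Put
$$D_n=\frac{A^N}{2\pi^2}\log^2n.$$

**Theorem 3.3.** *Fix $A\ge1$ and $N$, and assume (R). As $n\to\infty$, the following limits hold in probability.*

*(a) $2\{\ell(\hat T)-\ell(T_0)\}/D_n\to1$.*

*(b) $2nK(\tilde T)/D_n\to1$ for every estimator $\tilde T\in\mathcal T_\Lambda$ with $\ell(\hat T)-\ell(\tilde T)=o_P(\log^2n)$.*

*(c) $2\hat M/D_n\to1$.*

To first order, the model behaves like a regular family with $D_n$ parameters, and the maximizer selects that many by itself, two for each unit. In particular, Akaike's correction with $2\hat M$ parameters has the right leading term.

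*Sketch of proof of Theorem 3.3*

1. Maps in $\mathcal T_\Lambda$ are holomorphic in a strip of half-width $\pi/\Lambda$. Near $y$, the sample resolves them to accuracy about $(ne^{-|y|})^{-1/2}$.
2. Interpolation to this accuracy uses $\Lambda(\log n-|y|)_+/(2\pi^2)$ nodes per unit length, or $D_n$ in total.
3. Slightly fewer nodes give a regular submodel, and slightly more give a linear space that approximates the whole model. These yield (a) and (b).
4. The units correspond to pairs of zeros of the gradient of $\ell$. The accuracy of $\hat T$ bounds their number from below. Noise that $\hat T$ cannot fit keeps the gradient large off the real axis, which bounds their number from above.

### 3.3 A Lower Bound for All Estimators

**Theorem 3.4.** *Fix $A\ge1$, $N$ and $\delta>0$, and assume (R). Let $\mathcal Q_\delta$ be the set of probability densities $q_T$ with $T\in\mathcal T_\Lambda$ and $\sup|q_T/p-1|\le\delta$. Then*
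$$\liminf_{n\to\infty}\ \inf_{\hat q}\ \sup_{q\in\mathcal Q_\delta}\ \frac{2n}{D_n}\,\mathbb E_q\int q\log\frac q{\hat q}\ \ge\ 1,$$
*where the infimum is over all density estimators based on $n$ observations.*

No penalty or stopping rule can therefore lower the constant in (b) throughout such a neighborhood of the truth.

## 4 Illustrations

The one-dimensional experiments of Ng and Zammit-Mangion (2020) use a constant intensity and one proportional to $5+3\sin(10x)$. Both are covered by the next result.

**Proposition 4.1.** *Condition (R) holds for $\tilde\lambda\equiv1$ whenever $\Lambda\ge2$. If $\tilde\lambda$ is positive and real analytic on $[0,1]$, then (R) holds for all sufficiently large $\Lambda$.*

For example, take a homogeneous process and $A=2$. One layer already approximates the truth arbitrarily well. Yet for each fixed $N$, the depth-$N$ maximum likelihood fit has loss
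$$nK(\hat T)=(1+o_P(1))\,\frac{2^N}{4\pi^2}\log^2n .$$
The insensitivity to depth seen in those experiments therefore does not extend to the likelihood maximizer in large samples. There is no conflict with the experiments themselves, which used finitely many gradient steps at a moderate sample size.

## 5 Conclusion

In one dimension, with bounded slopes and unlimited width, depth enters the transport model only through $A^N$. Under (R), the resulting complexity is $D_n$, whether measured by the likelihood ratio, the loss or the fitted number of parameters.

Our limits hold for fixed $A$ and $N$. Theorem 3.3 concerns convergence in probability, and we do not prove a uniform upper bound on expected loss to match Theorem 3.4. In higher dimensions, each component of a triangular stack with slopes at most $A$ still lies in $\mathcal T_\Lambda$ as a function of its last argument. Its statistical complexity then depends on the conditional networks, and remains to be determined.

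## Appendix A: Proof of Results

Write $h=\pi/\Lambda$ and $\Sigma_b=\{z:|\operatorname{Im}z|<b\}$. The positive constants $c,C$ may change between occurrences, and do not depend on $n$.

### A.1 Proof of Theorems 3.1 and 3.2

**Lemma A.1.** *If $f$ is bounded and holomorphic on $\Sigma_h$, then $f=k*\mathcal Df$ on $\mathbb R$, where $\mathcal Df(t)=(2h)^{-1}\int_{-h}^hf(t+i\theta)\,d\theta$.*

*Proof.* The Fourier multipliers of $\mathcal D$ and of convolution with $k$ are $\sinh(h\omega)/(h\omega)$ and its reciprocal. This proves the claim for $f(z)e^{-\epsilon z^2}$. Let $\epsilon\downarrow0$. ∎

**Lemma A.2.** *A real function $T$ lies in $\mathcal T_\Lambda$ if and only if it extends holomorphically to $\Sigma_h$ with $0\le\operatorname{Im}T\le\pi$ on the upper half of $\Sigma_h$. In that case $\operatorname{Im}T(z)\le\Lambda\operatorname{Im}z$ on the upper half, and $|T'(z)|\le C/(h-|\operatorname{Im}z|)$ on $\Sigma_h$.*

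*Proof.* If $T'=k*\xi$, then
$$T(z)=T(0)+\int\{\sigma(\Lambda(z-t))-\sigma(-\Lambda t)\}\,\xi(t)\,dt.\tag{A1}$$
The kernel has positive imaginary part for $0<\operatorname{Im}z<h$, and the integral equals $\Lambda z$ when $\xi\equiv\Lambda$. This proves necessity.

Conversely, the maximum principle in a strip gives $\operatorname{Im}T\le\Lambda\operatorname{Im}z$, and the gradient estimate for bounded harmonic functions gives the bound on $T'$. Lemma A.1, applied on $\Sigma_b$ with $b<h$, writes $T'$ as a logistic smoothing of $\operatorname{Im}T(\cdot+ib)/b\in[0,\Lambda]$. Take a weak* limit as $b\uparrow h$. ∎

*Proof of Theorem 3.1.* The sigmoid maps $\Sigma_\pi$ conformally onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$, preserving the sign of the imaginary part. Since the upper half-plane is convex, Lemma A.2 shows that a layer with slopes at most $A$ lies in $\mathcal T_A$. It also gives $\mathcal T_A\circ\mathcal T_{\Lambda'}\subset\mathcal T_{A\Lambda'}$ for $A\ge1$. Hence $\mathcal S_{N,A}\subset\mathcal T_\Lambda$.

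By weak* compactness, $\mathcal T_\Lambda$ is closed under pointwise limits. Since $|T''|\le\Lambda^2$, these limits are locally uniform together with their derivatives.

Now let $\xi=\Lambda1_E$, where $E$ consists of $M\ge1$ separated intervals $(t_j^-,t_j^+)$, possibly unbounded. With $x=e^{\Lambda y}$, integration gives
$$e^{T(y)}=c\prod_j(x+e^{\Lambda t_j^-})\Big/\prod_{j:\,t_j^+<\infty}(x+e^{\Lambda t_j^+}).$$
So $\sigma(T)$ is a real rational function of $x$ of degree $M$. It preserves the upper half-plane and maps $(0,\infty)$ into $(0,1)$. Its poles are therefore simple and negative, with negative residues, and its partial fraction expansion has the form (2) with $M$ active units.

If $E$ is unbounded in both directions, then $T(\pm\infty)=\pm\infty$ and $T$ is a layer (1) with all slopes $\Lambda$. Such $\xi$ are weak* dense in $\{0\le\xi\le\Lambda\}$. Each such layer lies in $\mathcal S_{N,A}$, as one sees by taking the first $N-1$ layers to be $y\mapsto Ay$.

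Finally, if $q_{T_j}\to p$, then Scheffé's lemma gives $\Phi(T_j)\to\Phi(T_0)$, so $T_0\in\mathcal T_\Lambda$. The converse follows from the closure statement. ∎

*Proof of Theorem 3.2.* Since $\log q_T\le\log\Lambda-T^2/2$, the values $T(Y_1)$ are bounded along a maximizing sequence, so a maximizer exists. By strict concavity, all maximizers share the values $\hat T(Y_i)$ and $\hat T'(Y_i)$. Define
$$\dot\ell[f]=\sum_i\big(f'/\hat T'-\hat Tf\big)(Y_i),\qquad H(z)=\dot\ell\big[\sigma(\Lambda(\cdot-z))\big].$$
Optimality gives $\dot\ell[1]=0$. By (A1), it also gives $\int H(\xi-\hat\xi)\le0$ for every $0\le\xi\le\Lambda$, where $\hat T'=k*\hat\xi$.

As a function of $e^{\Lambda z}$, $H$ is rational of degree at most $2n$ and vanishes at $0$ and $\infty$. It has double poles, so it is not identically zero. Thus it has $\nu\le2n-2$ sign changes on $\mathbb R$, and $\hat\xi=\Lambda1_{\{H>0\}}$ almost everywhere. This determines $\hat T$. The preceding proof gives (2), with $\nu\le2\hat M\le\nu+2$. ∎

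### A.2 Preliminary Estimates

In Sections A.2–A.5, (R) holds and $n$ is large. Put
$$L=\log n,\qquad m(y)=ne^{-|y|},\qquad d\mu=np\,dy,\qquad\Pi=\sum_i\delta_{Y_i},$$
so that $D_n=L^2/(2\pi h)$. We have $np\asymp m$, and $T_0'=k*\xi_0$ with $\xi_0=\operatorname{Im}T_0(\cdot+ih)/h$. Moreover,
$$1+|T_0(y)|\asymp1/T_0'(y)\asymp(1+|y|)^{1/2},\qquad c(1+|y|)^{-1/2}\le\xi_0(y)\le\Lambda_0.\tag{A2}$$
The first part follows from Mills' ratio. For the second, use (A1) for $\Lambda_0$ and the inequality $\operatorname{Im}\sigma(x+i\theta)\ge\sigma'(x)\sin\theta$ at $\theta=\Lambda_0h<\pi$. Note also that $\log T'$ is $\Lambda$-Lipschitz for nonconstant $T\in\mathcal T_\Lambda$, since $|k'|\le\Lambda k$.

Let $\psi(x)=x-\log(1+x)$. For a function $u$, put
$$r_u=u'/T_0',\qquad s_u=r_u-T_0u,\qquad\rho_u=u^2/2+\psi(r_u),\qquad\|u\|^2=\int(u^2+r_u^2)\,d\mu .$$
Differentiation shows that
$$s_up=\{u\phi(T_0)\}',\qquad s_u^2p=(u^2+r_u^2)p-\{T_0u^2\phi(T_0)\}'.\tag{A3}$$
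For nonconstant $T=T_0+u\in\mathcal T_\Lambda$ we have $\log(q_T/p)=s_u-\rho_u$. Therefore
$$\Delta(u):=\ell(T)-\ell(T_0)=\int s_u\,d(\Pi-\mu)-\int\rho_u\,d\Pi,\qquad nK(T)=\int\rho_u\,d\mu.\tag{A4}$$

For a unit interval $I$, let $\|f\|_I=\sup_I(|f|+|f'|)$.

**Lemma A.3.** *If $f$ is holomorphic and bounded by $\Gamma$ within distance $h/4$ of $I$, then $\|f\|_I\le Cj^4(\int_I|f|+\Gamma e^{-cj})$ for every integer $j\ge1$.*

*Proof.* The Chebyshev truncation $P$ of degree $j$ satisfies $\|f-P\|_I\le C\Gamma e^{-cj}$. The Nikolskii and Markov inequalities give $\sup_I|P|\le Cj^2\int_I|P|$ and $\sup_I|P'|\le Cj^2\sup_I|P|$. ∎

The function $\beta_b(z)=\tanh(\pi z/4b)$ maps $\Sigma_b$ onto the unit disc. With $\kappa_b=-\log|\beta_b|$, we have
$$\int\kappa_b(t+i\theta)\,dt=\pi(b-\theta),\qquad0\le\theta\le b.\tag{A5}$$
Indeed, the integral is affine in $\theta$, vanishes at $b$, and is evaluated at $0$ from $-\int_0^\infty\log\tanh=\pi^2/8$.

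Fix $\alpha,b>0$, and put $g(t)=(\alpha L-|t|)_+/2$ and $d=\lfloor\alpha^2(h/b)D_n\rfloor$. Define nodes by $\int_{-\infty}^{t_j}g=\pi b(j-\frac12)$ for $j=1,\dots,d$. Let
$$B(z)=\prod_j\beta_b(z-t_j),\qquad f_j(z)=\frac{B(z)\,e^{-(z-t_j)^2}}{B'(t_j)(z-t_j)}.$$
Since $f_j(t_l)=\delta_{jl}$, the real span $V$ of the $f_j$ has dimension $d$.

**Lemma A.4.** *(i) Let $\alpha>1$ and $b<h$. Suppose $u$ is holomorphic on $\Sigma_h$, with $|u(z)|\le C(1+|z|)$ on $\overline\Sigma_b$. Then $w=u-\sum_ju(t_j)f_j$ satisfies $|w|+|w'|+|w''|\le n^{-c}m^{-1/2}$ on $[-L,L]$.*

*(ii) Let $\alpha<1$ and $b>h$. Then $(1+|z|)(|v(z)|+|v'(z)|)\le n^{-c}\|v\|$ for $v\in V$ and $z\in\Sigma_h$. Consequently, $T_0+v\in\mathcal T_\Lambda$ whenever $\|v\|\le L^3$.*

*Proof.* On $\mathbb R$, the function $\kappa^*=\min\{\kappa_b,\kappa_b(L^{-2})\}$ has total variation $O(\log L)$. The counting function of the nodes is within $O(1)$ of $(\pi b)^{-1}\int_{-\infty}^tg$. By (A5) and the Lipschitz continuity of $g$,
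$$\sum_j\kappa^*(y-t_j)=g(y)+O(\log L).$$
Deleting one or two terms changes the sum by $O(\log L)$, and the nodes are at least $c/L$ apart. Hence
$$|B|+|B'|+|B''|\le L^Ce^{-g}\ \text{ on }\mathbb R,\qquad|B'(t_j)|\ge L^{-C}e^{-g(t_j)}.\tag{A6}$$

For (i), the residue theorem gives
$$w(y)=\frac{B(y)}{2\pi i}\int_{\partial\Sigma_b}\frac{u(z)\,e^{-(z-y)^2}}{B(z)(z-y)}\,dz.$$
On $[-L,L]$, the integral and its first two derivatives are $O(L)$, while $e^{-g}=n^{-(\alpha-1)/2}m^{-1/2}$. Apply (A6).

For (ii), put $\Gamma=\max_j|v(t_j)|e^{g(t_j)}$. By (A6),
$$|v(z)|\le L^C\Gamma\exp\{-(|\operatorname{Re}z|-L)_+^2\}\quad\text{on }\Sigma_b.$$
Lemma A.3, with degree a large multiple of $L$, then gives $|v(t_j)|\le L^Cm(t_j)^{-1/2}\|v\|+\Gamma/n$. Multiplying by $e^{g(t_j)}\le\sqrt n$ and maximizing yields $\Gamma\le L^Cn^{-(1-\alpha)/2}\|v\|$. Cauchy's estimate handles $v'$. The last claim follows from Lemma A.1, because (A2) gives $0\le\xi_0+\mathcal Dv'\le\Lambda$. ∎

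### A.3 Proof of Theorem 3.3(a) and (b)

**Step 1: a lower bound on the likelihood.** Take $V$ as in Lemma A.4(ii), with a $\|\cdot\|$-orthonormal basis $e_1,\dots,e_d$. By (A3), the scores $s_{e_j}$ are centered and orthonormal in $L^2(\mu)$.

The vector $X=(\int s_{e_j}d\Pi)_j$ thus has identity covariance, and is a sum of independent centered vectors of length at most one. Hence $\mathbb E|X|^2=d$ and $\operatorname{Var}|X|^2\le3d$. The entries of the matrix $\int(e_ie_j+r_{e_i}r_{e_j})\,d\Pi$ have means $\delta_{ij}$ and variances at most $n^{-c}$. That matrix is therefore within $o_P(1)$ of the identity in operator norm.

Put $v=\sum X_je_j$. With probability tending to one, $T_0+v\in\mathcal T_\Lambda$ and $\sup|r_v|=o(1)$. Then $\Delta(v)=(\frac12+o_P(1))d$. Letting $\alpha\uparrow1$ and $b\downarrow h$, we obtain
$$2\{\ell(\hat T)-\ell(T_0)\}\ge(1-o_P(1))D_n.\tag{A7}$$

**Step 2: an event of high probability.** Put $y_0=\lfloor L-30\log L\rfloor$ and $y_1=\lfloor L-\frac14\log L\rfloor$. Divide the line into
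$$J_0=\{|y|\le y_0\},\qquad J_1=\{y_0<|y|\le y_1\},\qquad J_2=\{|y|>y_1\}.$$
A *cell* $I$ is an interval between consecutive integers. Write $m_I=\inf_Im$ and $l_I=\log m_I$.

The largest discrepancy $|(\Pi-\mu)(I')|$ over intervals $I'\subset I$ has second moment at most $Cm_I$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $\Pi(I)$. The sum of $l_I^{-2}$ over the cells in $J_0\cup J_1$ tends to zero. So, with probability tending to one, all these cells satisfy
$$\Big|\int_If\,d(\Pi-\mu)\Big|\le Cm_I^{1/2}l_I\|f\|_I\quad\text{for all }f\in C^1(I).\tag{A8}$$
We may also assume that $\Pi(J_2)\le CL^{1/4}$, that $\max|Y_i|\le L+\log L$, and that $|\ell(T_0)|+\sum Y_i^2\le Cn$. We work on this event.

Let $T=T_0+u\in\mathcal T_\Lambda$ satisfy $\Delta(u)\ge0$. All estimates below are uniform over such $T$. We have $\sum T(Y_i)^2\le Cn$, and so $|T(0)|\le C$. By Lemma A.2, $|u(z)|\le C(1+|z|)$ on each fixed smaller strip.

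**Step 3: estimates on a cell.** Write $r=r_u$ and $R(J)=\int_J\rho_u\,d\mu$. We claim that, for cells in $J_0\cup J_1$,
$$\|u\|_I^2+L^{-1/2}\|r\|_I^2+\|\rho_u\|_I\le Cl_I^8\{1+R(I)\}/m_I.\tag{A9}$$
Apply Lemma A.3 to $u$ and $u'$, with degree a large multiple of $l_I$. Since $L\le m_I^4$ and $\log T_0'$ is Lipschitz, we get
$$\|f\|_I^2\le Cl_I^8\Big(\int_If^2+m_I^{-1}\Big)\quad\text{for }f=u\text{ and }f=r.$$
Also $-1<r\le C\sqrt L$, so $r^2\le C\sqrt L\,\psi(r)$. It remains to bound $\|\psi(r)\|_I$. Recall that $\log(1+r)$ is $2\Lambda$-Lipschitz.

- If $|\log(1+r)|\le1$ somewhere on $I$, then $\psi(r)\asymp r^2$ on $I$ and $\|\psi(r)\|_I\le C\|r\|_I^2$.
- Otherwise $|\{\psi(r)\}'|\le2\Lambda|r|\le C\psi(r)$ on $I$, so $\|\psi(r)\|_I\le C\int_I\psi(r)$.

This proves (A9). Combining it with (A8) gives
$$\Big|\int_I\rho_u\,d(\Pi-\mu)\Big|\le o(1)\{1+R(I)\},\qquad\Big|\int_Is_u\,d(\Pi-\mu)\Big|\le Cl_I^5\sqrt{L\{1+R(I)\}}.$$
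The contribution of $I$ to $\Delta(u)$ in (A4) is thus at most $-R(I)/2+CLl_I^{10}$.

**Step 4: the tails.** The contribution of $J_2$ is $\int_{J_2}\log(q_T/p)\,d\Pi-\int_{J_2}s_u\,d\mu$. The first term is at most $CL^{5/4}$, since $q_T\le\Lambda$. The second is $O(L^{7/4})$, by (A2) and (A3).

Let $y\in J_2$, and let $y'$ lie in the nearest cell of $J_1$. The Lipschitz bounds on $u$ and $\log(1+r)$, together with $r(y)\le C|y|^{1/2}$, give
$$\rho_u(y)\le C\{\rho_u(y')+|y-y'|^2+|y|^{1/2}\}.$$
Averaging over $y'$ and integrating over $y$ yields $R(J_2)\le C\{R(J_1)+L\}$.

Summing all contributions and using $\Delta(u)\ge0$ gives $R(J_0)\le CL^{12}$. By (A9), $u$ and $r$ are therefore uniformly $o(1)$ on $J_0$. Put
$$Q(u)=\int_{J_0}(u^2+r_u^2)\,d\mu,\qquad Z(u)=\int_{J_0}s_u\,d(\Pi-\mu).$$
The set $J_1$ has $O(\log L)$ cells, each with $l_I=O(\log L)$. Hence $R(J_0)=(\frac12+o(1))Q(u)$, and
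$$\Delta(u)\le Z(u)-(\tfrac12-o(1))Q(u)-cR(J_0^c)+o(L^2).\tag{A10}$$

**Step 5: the center.** Take $V$ as in Lemma A.4(i), and put $\chi=\{\sum_jZ(e_j)^2\}^{1/2}$ for a $Q$-orthonormal basis. Because $T_0(-y_0)<0<T_0(y_0)$, (A3) gives $\mathbb EZ(e_j)^2\le1$.

The interpolation remainder $w$ has $Q(w)=o(1)$ and, by (A8), $Z(w)=o(1)$. So $Z(u)\le\chi(\sqrt{Q(u)}+1)+1$. This remains valid if $\alpha\downarrow1$ and $b\uparrow h$ sufficiently slowly with $n$, and then $\mathbb E\chi^2\le(1+o(1))D_n$.

Now (A10) forces $Q(u)=O_P(L^2)$, and becomes
$$2\Delta(u)\le\chi^2-(\sqrt{Q(u)}-\chi)^2-cR(J_0^c)+o_P(L^2).\tag{A11}$$
By (A7), $\chi^2\ge(1-o_P(1))D_n$. Together with the bound on its mean, this implies $\chi^2/D_n\to1$ in probability. Part (a) follows.

For $\tilde T$ as in (b), we have $\ell(\tilde T)\ge\ell(T_0)$ with probability tending to one. Then (A11) gives $Q(\tilde T-T_0)/D_n\to1$ and $R(J_0^c)=o_P(D_n)$. Part (b) follows from (A4). ∎

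### A.4 Proof of Theorem 3.3(c)

Write $\hat u=\hat T-T_0$, $\hat r=r_{\hat u}$ and $\hat q=q_{\hat T}$. We add the condition $nK(\hat T)\le L^3$ to the event above. Then, for all real $y$,
$$|\hat u(y)|+|\hat r(y)|\le L^Cm(y)^{-1/2},\qquad|\hat u(y)|+|\log\hat T'(y)|\le C\{\log L+(|y|-L)_+\}.\tag{A12}$$
The first bound follows from (A9) on $J_0\cup J_1$, and from linear growth on $J_2$. The second holds on $J_0$, and extends by Lipschitz continuity.

Let $\zeta_1,\dots,\zeta_\nu$ be the sign changes of $H$, and put $B_b=\prod_j\beta_b(\cdot-\zeta_j)$. It suffices to show that $\nu/D_n\to1$.

**Step 1: the lower bound.** The function $\eta=\hat\xi-\xi_0$ changes sign exactly at the $\zeta_j$, and $|\eta(t)|\ge c(1+|t|)^{-1/2}$. For $f(z)=B_h(z)e^{-(z-y)^2}$, the product $f\eta$ has constant sign. So Lemma A.1 and (A12) give
$$\int|f\eta|=\Big|\int(\mathcal Df)\,\hat u'\Big|\le L^Cm(y)^{-1/2}.$$
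Lemma A.3, with degree of order $L$, yields $|B_h(y)|\le L^Cm(y)^{-1/2}$ for $|y|\le L$. Integrating the logarithm and using (A5), we get $\pi h\nu\ge L^2/2-CL\log L$. That is, $\nu\ge(1-o(1))D_n$.

**Step 2: a lower bound on the potential.** From now on, $b=h-L^{-2}$ and $U=-\log|B_b|$. On $\mathbb R$ we have $\kappa_b(t)=\kappa_h(th/b)$ and $|t\kappa_h'(t)|\le C(1+|t|)\kappa_h(t)$. Also $\kappa_h(t)\le1/n$ for $|t|>CL$. It follows that $\kappa_b\ge(1-C/L)\kappa_h-1/n$.

Since $\nu\le2n$ and $U\ge0$, Step 1 gives $U\ge\frac12\log m-C\log L$ on $\mathbb R$. In $0<\operatorname{Im}z<b$, the function $U$ is nonnegative and harmonic, so it dominates the Poisson integral of its boundary values. As $\log m$ is Lipschitz,
$$U(t+i\theta)\ge\tfrac12(1-\theta/h)\log m(t)-C\log L,\qquad0<\theta<b.\tag{A13}$$

**Step 3: an upper bound on $H$.** Let $z\in\overline\Sigma_b$ have real part $t\ge0$, and put $f=\sigma(\Lambda(\cdot-z))$. Then
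$$H(z)=\int s_f\,d(\Pi-\mu)-\int(\hat uf+\hat rf'/\hat T')\,d\Pi.$$
Since $\Lambda\ge1$, the values of $f,f',f''$ at $y$ are at most $L^Ce^{-(t-y)_+}$ in modulus. By (A8), (A12) and the bounds on the data in $J_2$, the cell containing $y$ contributes at most $L^Cm(y)^{1/2}e^{-(t-y)_+}$. Summing gives $|H(z)|\le L^Cm(t)^{1/2}$. The same holds for $t<0$, on replacing $f$ by $f-1$.

The maximum principle, applied to $H(z)\cosh(z/2)/B_b(z)$ on $\Sigma_b$, now gives
$$\log|H(t+ih/2)|\le\tfrac12\log m(t)-U(t+ih/2)+C\log L.\tag{A14}$$

**Step 4: a lower bound on $H$.** Put $\tau=L^{3/4}$ and $y_*=\lfloor L-\log L\rfloor$. We claim that, with probability tending to one, every integer $y\in[-y_*,y_*]$ admits a real $t$ with
$$\log|H(t+ih/2)|\ge\tfrac14\log m(y)-C\tau+\tfrac14\tau(t-y)^2.\tag{A15}$$
For large constants $C_1$ and $j_0$, define
$$\omega=\frac{\log m(y)}{2h}+C_1\tau,\qquad W(z)=e^{-\tau(z-y)^2},\qquad\varphi=e^{i\omega z}W,\qquad\mathcal Lf=f'-\hat T\hat T'f,$$
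$$f=e^{i\omega z}\sum_{j=0}^{j_0-1}\frac{(-\mathcal L)^j(\hat T'W)}{(i\omega)^{j+1}},\qquad\varepsilon=\frac{e^{i\omega z}(-\mathcal L)^{j_0}(\hat T'W)}{(i\omega)^{j_0}\,\hat T'}.$$
The sum telescopes to give $\mathcal Lf/\hat T'=\varphi-\varepsilon$. Since $(\mathcal Lf/\hat T')\hat q=\{f\phi(\hat T)\}'$ has integral zero,
$$\dot\ell[f]=\int\varphi\,d\Pi-n\int\varphi\hat q-\int\varepsilon\,(d\Pi-n\hat q\,dt).\tag{A16}$$

*First term.* The function $\varphi$ is deterministic and bounded by one on $\mathbb R$. As $\omega/\sqrt\tau\to\infty$, the variance of $\int\operatorname{Re}\varphi\,d\Pi$ is at least $cm(y)\tau^{-1/2}$. The Berry–Esseen theorem gives
$$\mathbb P\Big(\Big|\int\varphi\,d\Pi\Big|\le L^{-3}m(y)^{1/2}\Big)\le C\tau^{1/4}\{L^{-3}+m(y)^{-1/2}\}.$$
The sum of these probabilities over $y$ tends to zero. We exclude these events.

*Second term.* By Lemma A.2 and (A12), $\hat T(t+ib)=T_0(y)+O(\log L+|t-y|)$. On this line, $|\operatorname{Im}\hat T|\le\pi$ and $|\hat T'|\le CL^2$. Hence
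$$n|\hat q(t+ib)|\le m(y)\exp\{C\sqrt L(\log L+|t-y|)\}.$$
Shifting the integral to this line bounds the second term by $m(y)e^{-\omega b+C\tau}$. For $C_1$ large, this is at most $L^{-4}m(y)^{1/2}$.

*Third term.* On $\overline\Sigma_{h/2}$, each derivative of $\hat T$ is bounded, and $|\hat T(z)|\le C(\sqrt L+|z-y|)$. Thus, for fixed $j$ and $l$,
$$|\partial^l\mathcal L^j(\hat T'W)|\le C_{j,l}(\sqrt L+\tau|z-y|)^{j+l}|W|.\tag{A17}$$
Since $\omega\ge L^{3/4}$, on the real line we have
$$|\varepsilon(t)|+|\varepsilon'(t)|\le C_{j_0}L^{C-j_0/4}e^{-\tau(t-y)^2/2},$$
with $C$ independent of $j_0$.

Next, $\int\hat q\le1$ implies $n\int(\sqrt p-\sqrt{\hat q})^2\le nK(\hat T)\le L^3$. By the Cauchy–Schwarz inequality and our event, $\Pi-n\hat q\,dt$ has discrepancy at most $L^C(1+m_I^{1/2})$ on every cell. For $j_0$ large, the third term is therefore at most $L^{-4}m(y)^{1/2}$.

We conclude from (A16) that $|\dot\ell[f]|\ge L^{-4}m(y)^{1/2}$.

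The poles of $f(z)H(z+ih)$ in $\Sigma_{h/2}$ lie at the $Y_i$, and its residues sum to $-\dot\ell[f]/\Lambda$. The function $H$ is $2ih$-periodic and real on $\mathbb R$. Integrating over $\partial\Sigma_{h/2}$ and using (A17), we obtain
$$|\dot\ell[f]|\le e^{\omega h/2+C\tau}\int|H(t+ih/2)|\,e^{-\tau(t-y)^2/2}\,dt.$$
Since $e^{\omega h/2}\le m(y)^{1/4}e^{C\tau}$, this proves (A15).

**Step 5: counting the central zeros.** Together, (A13)–(A15) force $|t-y|\le C$ and $U(t+ih/2)\le\frac14\log m(y)+C\tau$. By (A13), the function
$$U(z)-\tfrac12(1-\operatorname{Im}z/h)\log m(y)+C\log L$$
is positive and harmonic on a rectangle of fixed size containing $t+ih/2$ and $[y-1,y+1]+ih/2$. It is $O(\tau)$ at $t+ih/2$. Harnack's inequality gives
$$U(t'+ih/2)\le\tfrac14\log m(t')+C\tau\quad\text{for all }|t'|\le y_*.$$
The integral of the left side over $[-y_*,y_*]$ is thus at most $L^2/4+CL\tau$. For fixed $\gamma>0$, (A5) shows that each $\zeta_j$ with $|\zeta_j|\le y_*-\gamma$ contributes at least $\pi(b-h/2)-Ce^{-c\gamma}$. For large $\gamma$, the number of such zeros is therefore at most $(1+Ce^{-c\gamma}+o(1))D_n$.

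**Step 6: counting the remaining zeros.** Constants may now depend on $\gamma$. Let $t$ be the point in (A15) for $y=y_*$, and put $x=e^{-\Lambda(z-t)}$ and $x_i=e^{-\Lambda(Y_i-t)}$. Then
$$H=\sum_i\Big\{\frac{\Lambda xx_i}{\hat T'(Y_i)(x+x_i)^2}-\frac{\hat T(Y_i)\,x}{x+x_i}\Big\}.$$
The zeros with $\zeta_j>y_*-\gamma$ lie in $0<x\le x_0$ for a constant $x_0\ge1$.

Since $m(y_*)\asymp L$, only $O(L)$ indices have $x_i\le6x_0$. Multiply $H$ by $\prod(x+x_i)^2$ over those indices. The product is holomorphic and bounded by $e^{CL}$ on $|x|\le5x_0$. By (A15), its modulus at $x=-i$ is at least $e^{-C\tau}$. Jensen's formula on the disc of radius $4x_0$ about $-i$ leaves only $O(L)$ zeros within distance $2x_0$ of that point.

The left tail is symmetric, using $\sum\hat T(Y_i)=0$. Letting $n\to\infty$ and then $\gamma\to\infty$ gives $\nu\le(1+o_P(1))D_n$. ∎

### A.5 Proof of Theorem 3.4

Use the basis $e_1,\dots,e_d$ from Step 1 of Section A.3. For $\vartheta\in[-L,L]^d$, let $q_\vartheta$ be the density of the map $T_0+\sum\vartheta_je_j$. By Lemma A.4(ii), $q_\vartheta\in\mathcal Q_\delta$ and, uniformly,
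$$q_\vartheta/p=1+o(1),\qquad\partial_j\log q_\vartheta=s_{e_j}+o(1)(|e_j|+|r_{e_j}|).$$
So the Fisher information of the sample for $\vartheta_j$ is $\mathcal I_j=1+o(1)$. Likewise, $\gamma_j(\vartheta)=n\int s_{e_j}q_\vartheta$ satisfies $\partial_j\gamma_j=1+o(1)$.

Give the $\vartheta_j$ independent priors with density $L^{-1}\cos^2(\pi\vartheta_j/2L)$, whose Fisher information is $\pi^2/L^2$. The van Trees inequality (Gill and Levit, 1995), applied to $\vartheta_j$ with the other coordinates fixed, gives for every estimator $\hat\gamma_j$
$$\mathbb E(\hat\gamma_j-\gamma_j)^2\ge\frac{(\mathbb E\,\partial_j\gamma_j)^2}{\mathbb E\,\mathcal I_j+\pi^2/L^2}=1-o(1).$$

The Bayes estimator under Kullback–Leibler loss is the posterior mean $\bar q$, which also satisfies $\bar q/p=1+o(1)$ uniformly. Taylor expansion and Bessel's inequality give
$$2n\int q_\vartheta\log\frac{q_\vartheta}{\bar q}\ge(1-o(1))\,n\int\frac{(q_\vartheta-\bar q)^2}p\ge(1-o(1))\sum_j\Big(\gamma_j-n\int s_{e_j}\bar q\Big)^2.$$
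The expectation is at least $(1-o(1))d$. Let $\alpha\uparrow1$ and $b\downarrow h$. ∎

### A.6 Proof of Proposition 4.1

For $\tilde\lambda\equiv1$, the true map is $G=\Phi^{-1}\circ\sigma$. The entire function $\Phi$ has no critical points, and its only finite asymptotic values are $0$ and $1$ (Nevanlinna, 1970, Chapter XI). So $\Phi^{-1}$ continues injectively to the simply connected domain $\sigma(\Sigma_\pi)$. Thus $G$ is univalent on $\Sigma_\pi$, and by symmetry $\operatorname{Im}G>0$ on its upper half.

Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(x)\{1-\Phi(x)\}\le e^{-x^2/2}$. Hence $G'\le\sqrt{2\pi}/4$ on $\mathbb R$. Koebe's growth theorem, in the coordinate $\tanh((z-t)/4)$, yields
$$\operatorname{Im}G(t+i\theta)\le\frac{\sqrt{2\pi}\,\tan(\theta/4)}{\{1-\tan(\theta/4)\}^2},\qquad 0<\theta<\pi.$$
The right side increases with $\theta$, and at $\theta=\pi/2$ it equals $\sqrt{2\pi}(1+\sqrt2)/2<\pi$. By Lemma A.2, $G\in\mathcal T_{\Lambda_0}$ for some $1<\Lambda_0<2$.

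For positive analytic $\tilde\lambda$ with distribution function $F$, write $T_0=G\circ T_1$, where $T_1=\sigma^{-1}\circ F\circ\sigma$. At $x=\sigma(y)$,
$$T_1'(y)=\frac{\tilde\lambda(x)\,x(1-x)}{F(x)\{1-F(x)\}}.$$
This function of $x$ is analytic and positive on $[0,1]$. So $0<\operatorname{Re}T_1'\le C$ on a thin strip, and Lemma A.2 gives $T_1\in\mathcal T_{\Lambda_1}$ for some $\Lambda_1$. Therefore $T_0\in\mathcal T_{\Lambda_0\Lambda_1}$. ∎

## References

Aronszajn, N. and Donoghue, W. F. (1956). On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *Journal d'Analyse Mathématique*, 5:321–388.

Ganelius, T. (1976). Rational approximation in the complex plane and on the line. *Annales Academiae Scientiarum Fennicae, Series A I*, 2:129–145.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

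Golubev, Y. K., Levit, B. Y., and Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 2:167–181.

Huang, C.-W., Krueger, D., Lacoste, A., and Courville, A. (2018). Neural autoregressive flows. *Proceedings of Machine Learning Research*, 80:2078–2087.

Huybrechs, D. and Trefethen, L. N. (2024). Sigmoid functions, multiscale resolution of singularities, and $hp$-mesh refinement. *SIAM Review*, 66:683–693.

Koehler, F., Mehta, V., and Risteski, A. (2020). Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155.

Kong, Z. and Chaudhuri, K. (2020). The expressive power of a class of normalizing flow models. arXiv:2006.00392.

Krein, M. G. and Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11:86–94.

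Nevanlinna, R. (1970). *Analytic Functions*. Springer.

Ng, T. L. J. and Zammit-Mangion, A. (2020). Non-homogeneous Poisson process intensity modeling and estimation using measure transport. arXiv:2007.00248.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Wang, S. and Marzouk, Y. (2022). On minimax density estimation via measure transport. arXiv:2207.10231.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
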